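# Which priors stabilize Titterington's recursive estimator for mixture models?

Claude

*Autonomous unpublished manuscript*

## Abstract

In Wang and Zhao's MAP variant of Titterington's recursive estimator, the prior enters only through a term of relative order $1/k$ in the gain matrix. We show that this term can decide whether the recursion is stable. We study mixtures of compactly supported exponential families in natural parameters, for data with a bounded positive density. If the support is finite, or if hyperplanes have measure zero, every Gaussian prior makes the Kullback–Leibler divergence converge and its gradient tend to zero, almost surely and from every initial value. No projection or boundedness assumption is needed. For known weights and a base measure comparable to Lebesgue measure on a convex body, flat and conjugate priors lead to divergence with high probability when all components start far from the origin. For mixtures of $G$ products of $n\ge G+\log_2G$ Bernoulli laws with known weights, we find the exact threshold: independent priors with a Gaussian centre and tails $|\theta|^{-\gamma|\theta|}$ stabilize the recursion if and only if $\gamma\ge 1/2$.

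*Keywords:* Recursive estimation; Mixture model; Exponential family; Prior information; Stability; Stochastic approximation

## 1. Introduction

Recursive estimators fit a model in one pass and with fixed storage, which makes them attractive for mixture models applied to streams of data. Titterington (1984) proposed to move the parameter along the score of each new observation, scaled by the inverse of the complete-data Fisher information. Wang and Zhao (2006) introduced a MAP variant, in which the negative Hessian of the log prior is added to the information of $k$ complete observations. Using a theorem of Delyon (1996), they obtained the same convergence statement for both recursions, on the ground that the prior term becomes negligible.

Their statement assumes that the iterates do not escape to infinity. This cannot be read off from the Kullback–Leibler divergence, which is not coercive for a mixture: it stays bounded as long as one component does. Stability is also assumed in the analysis of on-line EM by Cappé and Moulines (2009) and in the recent extension by Tran et al. (2026). Alternatively, it is enforced by truncation (cf. Andrieu et al., 2005).

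We ask whether the prior itself can supply this stability, and which priors do. In natural parameters the Fisher information degenerates at infinity, so the prior term need not be negligible there. It acts as a damping term in the sense of Levenberg (1944), but it is much weaker than the damping required by the theory of stochastic Newton methods. Bercu et al. (2020), for logistic regression, keep the accumulated information above a multiple of $k^{1-\beta}$ with $\beta<1/2$. Leluc and Portier (2020) require the norms of the gain matrices to be square summable. A Gaussian prior guarantees only that these norms are bounded, and priors with heavier tails do not guarantee even that.

For the compactly supported families of Section 2, we prove that every Gaussian prior, however diffuse, stabilizes the recursion (Theorem 1). For two classes of product families on the unit cube with known weights, a nonincreasing prior curvature that is eventually at least $1/(2|\theta|)$ suffices (Theorem 2). For continuous families on a convex body with known weights, curvature $o(1/|\theta|)$ does not suffice, which excludes conjugate priors and Titterington's recursion without a prior (Theorem 3). For Bernoulli mixtures with known weights and $n\ge G+\log_2G$, the constant $1/2$ is exact (Theorem 4).

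Section 2 sets up the recursion. Sections 3 and 4 contain the convergence and divergence results, and Section 5 concludes.

## 2. Titterington's recursive estimator with a prior

Let $\nu$ be a probability measure on $\mathbb R^n$ whose support $S$ is compact and is not contained in a hyperplane. Let $p(y|\theta)=\exp(\theta\cdot y-\varphi(\theta))$, $\theta\in\mathbb R^n$, be the exponential family that it generates. With $D_\theta(y)=\max_{y'\in S}\theta\cdot y'-\theta\cdot y$, we have

$$p(y|\theta)=\frac{e^{-D_\theta(y)}}{\int e^{-D_\theta}\,d\nu}\ge e^{-D_\theta(y)}.\tag{1}$$

We make two assumptions throughout.

* Either $S$ is finite, or $\nu$ gives no mass to any hyperplane. This covers, for example, multinomial, latent class and von Mises–Fisher mixtures.
* The observations $y_1,y_2,\dots$ are i.i.d. with a law $P$ whose density $p_0$ with respect to $\nu$ is bounded and positive. This holds whenever the model is correctly specified.

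The complete data consist of a label $x\in\{1,\dots,G\}$ and the observation $y$. With *known weights* $\omega_g>0$, as in Wang and Zhao (2006), we put $p(g,y|\lambda)=\omega_gp(y|\theta_g)$ and $\lambda=(\theta_1,\dots,\theta_G)$. With *unknown weights*, we put $p(g,y|\lambda)\propto\exp(\alpha_g+\theta_g\cdot y)$ with $\alpha_G=0$, and $\lambda$ also contains $\alpha_1,\dots,\alpha_{G-1}$. In both cases let

$$p(y|\lambda)=\sum_g p(g,y|\lambda),\qquad r_g(y)=\frac{p(g,y|\lambda)}{p(y|\lambda)},\qquad s(y,\lambda)=\nabla_\lambda\log p(y|\lambda).$$

The complete-data Fisher information $I_{CF}(\lambda)$ is bounded and positive definite. The score $s$ is the conditional expectation of the complete-data score given $y$. Hence it is bounded, and $E_\lambda[ss^T]\preceq I_{CF}(\lambda)$.

Let $I_p(\lambda)\succeq0$ be the negative Hessian of the log prior density. The recursive MAP estimator (Wang and Zhao, 2006, Eq. (6)) is

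$$\lambda^{(k)}=\lambda^{(k-1)}+A_k^{-1}s(y_k,\lambda^{(k-1)}),\qquad A_k=kI_{CF}(\lambda^{(k-1)})+I_p(\lambda^{(k-1)}).\tag{2}$$

The flat prior, $I_p=0$, gives Titterington's estimator.

When discussing step $k$, we write $\lambda=\lambda^{(k-1)}$, $\lambda'=\lambda^{(k)}$ and $\Delta=\lambda'-\lambda$, and $E_k$ denotes expectation given $y_1,\dots,y_{k-1}$. The letters $c,C$ denote positive constants that may change from line to line. If the weights are known and $I_p$ is block diagonal with blocks $H(\theta_g)$, Eq. (2) reads

$$\theta_g'=\theta_g+r_g(y_k)\,[k\omega_g\nabla^2\varphi(\theta_g)+H(\theta_g)]^{-1}\,(y_k-\nabla\varphi(\theta_g)).\tag{3}$$

Finally, put

$$V(\lambda)=E_P\log\frac{p_0(y)}{p(y|\lambda)}\ge 0,\qquad m(\lambda)=\min_{y\in S}p(y|\lambda).$$

Note that $E_Ps(y,\lambda)=-\nabla V(\lambda)$.

## 3. Convergence results

We begin with a definition and two lemmas.

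**Definition.** Recursion (2) is *globally stable* if, for every $\lambda^{(0)}$, almost surely $V(\lambda^{(k)})$ has a finite limit and $\nabla V(\lambda^{(k)})\to0$.

Every cluster point of a globally stable recursion is a stationary point of $V$. The iterates are not required to be bounded, since the level sets of $V$ need not be.

The first lemma takes the place of coercivity. Its proof uses the familiar fact that an exponential family degenerates onto faces of its convex support (cf. Barndorff-Nielsen, 1978).

**Lemma 1.** *For any sequence $\lambda_i$, we have $V(\lambda_i)\to\infty$ if and only if $m(\lambda_i)\to0$. In that case, for any positive $\varepsilon_i\to0$,*

$$\nabla V(\lambda_i)^T\,[I_{CF}(\lambda_i)+\varepsilon_i\mathrm{Id}]^{-1}\,\nabla V(\lambda_i)\to\infty.\tag{4}$$

**Proof.** One implication follows from $V\le\log(\sup p_0/m)$. Suppose now that $m(\lambda_i)\to0$. It suffices to prove the remaining claims along a subsequence. We first find a subsequence and affine functions $u_1,\dots,u_G$ such that

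$$u_g\le0\text{ on }S,\qquad P(\max_gu_g<0)>0,\qquad E_{\lambda_i}[u_x(y)^2]\to0.\tag{5}$$

The functions $f_g^i(y)=\log p(g,y|\lambda_i)$ are affine in $y$.

Let $S$ be finite. We may assume that every $f_g^i(y)$ converges in $[-\infty,\infty)$. Let $F_g\subset S$ be the set where the limit is finite. Since $m(\lambda_i)\to0$, some point of $S$ lies in no $F_g$. By finite dimensionality, there is a bounded sequence of affine functions $b_g^i$ that agree with $f_g^i$ on $F_g$. Put $u_g=f_g^{i_0}-b_g^{i_0}$ for one large $i_0$. Then $u_g$ vanishes on $F_g$ and is negative on $S\setminus F_g$, and (5) follows.

Let hyperplanes be $\nu$-null, and let $\|\cdot\|$ be the supremum norm on $S$. We have $\|f_g^i\|\ge-\log m(\lambda_i)\to\infty$, and we may assume that $f_g^i/\|f_g^i\|\to u_g\neq0$. Since $\int e^{f_g^i}d\nu\le1$, we have $u_g\le0$ on $S$, and thus $u_g<0$ almost everywhere. For $\delta>0$ and large $i$,
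$$P_{\lambda_i}(u_x(y)\le-\delta)\le\sum_g e^{-\delta\|f_g^i\|/2}\to0.$$
So (5) holds in this case too.

By (5), for small $\delta$ the set $\{\max_gu_g\le-\delta\}$ has positive $P$-measure, while its $P_{\lambda_i}$-measure tends to zero. Hence $V(\lambda_i)\to\infty$.

The coefficients of the $u_g$ define a direction $u$ in parameter space, along which the derivative of $\log p(g,y|\lambda)$ is $u_g(y)-c_g(\lambda)$. Here $c_g=E_\lambda[u_x(y)\,|\,x=g]$ for known weights, and $c_g=E_\lambda[u_x(y)]$ for unknown weights. By (5), $c_g(\lambda_i)\to0$ and $u^TI_{CF}(\lambda_i)u\to0$. On the other hand,
$$u\cdot\nabla V(\lambda_i)=-E_P\sum_gr_g(y)\,(u_g(y)-c_g(\lambda_i))\ge E_P[-\max_gu_g]-o(1),$$
and the last expectation is positive. By the Cauchy–Schwarz inequality, the left side of (4) is at least $(u\cdot\nabla V)^2/(u^TI_{CF}u+\varepsilon_i|u|^2)$, which tends to infinity. □

Let $B_k$ be the Kullback–Leibler divergence between the complete-data laws at $\lambda$ and at $\lambda'$:

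$$B_k=E_\lambda\log\frac{p(x,y|\lambda)}{p(x,y|\lambda')}=\int_0^1(1-t)\,\Delta^TI_{CF}(\lambda+t\Delta)\Delta\,dt.\tag{6}$$

As in the EM algorithm, Jensen's inequality gives
$$\log\frac{p(y|\lambda')}{p(y|\lambda)}\ge\sum_gr_g(y)\log\frac{p(g,y|\lambda')}{p(g,y|\lambda)}=s(y,\lambda)\cdot\Delta-\sum_gr_g(y)K_g.$$
Here $K_g=B_k$ for unknown weights. For known weights, $K_g$ is the divergence between the old and the new $g$th component, so $K_g\le B_k/\omega_g$. Integrating over $y$ and then over $y_k$, we obtain

$$E_kV(\lambda')\le V(\lambda)-\nabla V(\lambda)^TA_k^{-1}\nabla V(\lambda)+C\,E_kB_k.\tag{7}$$

We shall use the theorem of Robbins and Siegmund (1971). If $U_k,a_k\ge0$ are adapted, $\sum b_k$ is a convergent series of nonnegative constants, and $E_kU_k\le U_{k-1}-a_{k-1}+b_k$, then $U_k$ converges and $\sum a_k<\infty$ a.s.

**Lemma 2.** *Let $I_p$ be bounded and fix $\lambda^{(0)}$. Assume that*

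(a) *for each $M$ there are $C_M,k_M$ such that $B_k\le C_M\Delta^TI_{CF}(\lambda)\Delta$ whenever $k\ge k_M$ and $V(\lambda)\le M$;*

(b) $\liminf_k V(\lambda^{(k)})<\infty$ *a.s.*

*Then a.s. $V(\lambda^{(k)})$ has a finite limit and $\nabla V(\lambda^{(k)})\to0$.*

**Proof.** Let $V(\lambda)\le M$ and $k\ge k_M$. By Lemma 1, $p_0/p(\cdot|\lambda)\le C_M$, so that $E_k[ss^T]\preceq C_MI_{CF}$. Since $A_k\succeq kI_{CF}$, we have $A_k^{-1}I_{CF}A_k^{-1}\preceq k^{-2}I_{CF}^{-1}$. Using (a), (7) and $A_k\preceq Ck\,\mathrm{Id}$, we get

$$E_kB_k\le\frac{C_M}{k^2},\qquad E_kV(\lambda')\le V(\lambda)-\frac ck|\nabla V(\lambda)|^2+\frac{C_M}{k^2}.\tag{8}$$

Let $M_0<M$, and choose $l\ge k_M$ with $\sum_{k>l}C_Mk^{-2}\le1$. Start at the first time after $l$ at which $V\le M_0$, if there is one. By (8) and the maximal inequality for nonnegative supermartingales, $V$ later exceeds $M$ with probability at most $(M_0+1)/M$. Letting $M\to\infty$ shows that the event $\{\liminf V<M_0,\ \limsup V=\infty\}$ is null. By (b), $\sup_kV(\lambda^{(k)})<\infty$ a.s.

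Apply the Robbins–Siegmund theorem to the process stopped when $V$ exceeds $M$, and let $M\to\infty$. It follows that a.s. $V(\lambda^{(k)})$ converges and

$$\sum_kk^{-1}|\nabla V(\lambda^{(k)})|^2<\infty.\tag{9}$$

Next, $-\nabla V$ is the $P$-expectation of the complete-data scores weighted by the $r_g$. These scores are bounded, and they are Lipschitz functions of the complete-data law in total variation. Moreover,
$$\sum_g|r_g'(y)-r_g(y)|\le\frac2{m(\lambda)}\sum_g|p(g,y|\lambda')-p(g,y|\lambda)|.$$
Pinsker's inequality therefore gives $|\nabla V(\lambda')-\nabla V(\lambda)|\le C_M\sqrt{B_k}$ when $V(\lambda)\le M$.

On the event $\{\sup V\le M\}$, (8) shows that $E_k\sqrt{B_k}=O(1/k)$ and that the martingale $\sum(\sqrt{B_k}-E_k\sqrt{B_k})$ converges. Hence, as $k\to\infty$ and uniformly in $l\ge k$,
$$|\nabla V(\lambda^{(l)})-\nabla V(\lambda^{(k)})|\le C_M\log(l/k)+o(1).$$
If $|\nabla V(\lambda^{(k)})|\ge\varepsilon$ infinitely often, then for some $c>0$ we have $|\nabla V|\ge\varepsilon/2$ on infinitely many intervals $[k,(1+c)k]$. This contradicts (9). □

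**Theorem 1** (*Gaussian priors stabilize the recursion*). *Under the assumptions of Section 2, with known or unknown weights, suppose that $\tau\,\mathrm{Id}\preceq I_p(\lambda)\preceq\tau'\,\mathrm{Id}$ for all $\lambda$, where $0<\tau\le\tau'<\infty$. Then recursion (2) is globally stable.*

**Proof.** We have $|\Delta|\le C/\tau$. Along the segment from $\lambda$ to $\lambda'$, the complete-data density therefore changes by at most a constant factor, and so does $I_{CF}$. (Bach (2010) uses the same property for the logistic loss.) By (6),
$$B_k\le C\Delta^TI_{CF}\Delta\le\frac Ck\Delta^TA_k\Delta=\frac Ck\,s^TA_k^{-1}s\le\frac Ck .$$
The first inequality is condition (a).

Since $A_k\preceq k(I_{CF}+k^{-1}\tau'\mathrm{Id})$, Eqs. (4) and (7) provide $M$ and $k_0$ such that
$$E_kV(\lambda')\le V(\lambda)-1/k\qquad\text{if }V(\lambda)>M\text{ and }k\ge k_0.$$
Let $l\ge k_0$, and let $\sigma$ be the first time from $l$ on at which $V\le M$. Then $E\sum_{l<k\le\sigma}1/k\le EV(\lambda^{(l)})<\infty$, so $\sigma<\infty$ a.s. This gives (b), and Lemma 2 applies. □

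For product families, far less curvature is needed. Let $\nu=\nu_1^{\otimes n}$. We speak of the *lattice case* if $\nu_1$ has support $\{0,1/N,\dots,1\}$, and of the *Bernoulli case* if moreover $N=1$. We speak of the *continuous case* if $\nu_1$ has a Lebesgue density on $[0,1]$ that is bounded above and away from zero.

**Theorem 2** (*Curvature $1/(2|\theta|)$ suffices for product families*). *Consider the lattice or the continuous case with known weights. Let $I_p$ be diagonal with entries $\kappa(|\theta_{gj}|)$, where $\kappa:[0,\infty)\to(0,\infty)$ is nonincreasing and $\kappa(z)\ge1/(2z)$ for all large $z$. Then recursion (2) is globally stable.*

*In the Bernoulli case, moreover, the array of success probabilities converges a.s. to a single Karush–Kuhn–Tucker point of the problem of minimizing $V$ over $[0,1]^{Gn}$.*

**Proof.** Fix $\lambda^{(0)}$, on which constants may depend. Consider one coordinate $\theta=\theta_{gj}$, and call $z=|\theta|$ its *size*. The coordinate favours the endpoint $1$ if $\theta\ge0$, and the endpoint $0$ otherwise. Let $q$ be the distance from this endpoint to the mean of the corresponding one-dimensional law, and let $v$ be the variance of that law. Let $d$ be the distance from the same endpoint to the $j$th entry of $y_k$. Eq. (3) becomes

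$$z'=|z+h|,\qquad h=\frac{r_g\,(q-d)}{k\omega_gv+\kappa(z)}.\tag{10}$$

Put $w(z)=e^{-z/N}$ in the lattice case and $w(z)=(1+z)^{-2}$ in the continuous case, and let $W(z)=\int_z^\infty w$. Then $v\asymp w(z)$ and $q\asymp W(z)$, where $\asymp$ means equality up to constant factors.

*Step 1: inward steps reduce the size.* Choose $z_0$ such that, on $[z_0,\infty)$, $\kappa(z)\ge1/(2z)$ and $F(z)=1/(zw(z))$ is increasing. There are three possibilities.

* If $z<z_0$, then $z'\le z_0+1/\kappa(z_0)$.
* If $z\ge z_0$ and $h<0$, then $|h|\le2z$, so $z'\le z$.
* If $z\ge z_0$ and $h\ge0$, then $h\le CzW(z)\le C$, and hence $F(z')\le F(z)+C$. For the last inequality, use $F'\le F/N$ and $zWF=N$ in the lattice case, and $F'\le1$ in the continuous case.

By induction, $F(\max(z,z_0))\le Ck$ at step $k$. In the continuous case this gives $z\le Ck$. In both cases it gives $k\omega_gv\ge c/z$ for $z\ge z_0$, so that $|h|\le(2-c)z$. Therefore

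$$z-z'=\min(|h|,\,2z-|h|)\ge c|h|\qquad\text{if }z\ge z_0\text{ and }h<0.\tag{11}$$

*Step 2: condition (a).* If $V(\lambda)\le M$, then $r_g\le C_Mp(y_k|\theta_g)$ by Lemma 1.

In the lattice case, either $d=0$ and $|q-d|\le Cv$, or $d\ge1/N$ and $p(y_k|\theta_g)\le Cv$. Thus $|h|\le C_M/k$.

In the continuous case, Step 1 gives $r_g\le\min(1,C_Mk^ne^{-zd})$. Hence $r_g\,zd\le C_M\log(k+1)$, and $|h|\le C_M(1+z)k^{-1}\log(k+1)$.

In both cases, for large $k$, the variance $v$ changes by at most a constant factor along the step. So (a) follows from (6).

*Step 3: condition (b).* Let $a\ge z_0+1$ be a large number. In this step $c$ and $C$ do not depend on $a$. Define
$$\psi_k(t)=kw(t)+\kappa(t),\qquad\Psi_k(z)=\int_a^{\max(z,a)}\psi_k(t)\,dt,\qquad\Phi_k=\sum_{g,j}\Psi_k(|\theta^{(k)}_{gj}|)\ge0.$$
The function $\psi_k$ is nonincreasing, and $\psi_k(z)$ is comparable to the denominator in (10). Also $\Psi_k-\Psi_{k-1}\le W(a)$.

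Take $k$ large, depending on $a$. If $z<a-1$, then $z'<a$. If $z\ge a-1$ and $h<0$, then $z'\le z$. If $z\ge a-1$ and $h\ge0$, then $\Psi_k(z')-\Psi_k(z)\le h\psi_k(z)\le Cq$. So in every case

$$\Psi_k(z')-\Psi_k(z)\le CW(a-1).\tag{12}$$

Call a coordinate *hit* if $z\ge a+1$, $r_g\ge1/G$ and $d\ge\delta$, where $\delta=1/N$ in the lattice case and $\delta=1/3$ in the continuous case. For large $a$, a hit coordinate has $q\le\delta/2$, and so $h\le-c/\psi_k(z)$. If $z'\ge a$, then (11) gives $\Psi_k(z)-\Psi_k(z')\ge\psi_k(z)(z-z')\ge c$. If $z'<a$, this difference is at least $kw(a+1)\ge1$.

We claim that if $V(\lambda)$ exceeds some $M(a)$, then a coordinate is hit with probability at least $c$. Let $y^*$ minimize $p(\cdot|\lambda)$. By Lemma 1 and (1), we can choose $M(a)$ so that $D_{\theta_g}(y^*)\ge n(a+1)$ for all $g$. Since $D_{\theta_g}$ is the sum of $zd$ over the coordinates of $\theta_g$, every component has a coordinate with $zd\ge a+1$ at $y^*$. Some component always has $r_g\ge1/G$. Hence a hit occurs if $y_k=y^*$ in the lattice case, and if $y_k\in[1/3,2/3]^n$ in the continuous case. This proves the claim.

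Together with (12), the claim gives
$$E_k\Phi_k\le\Phi_{k-1}+CW(a-1)-c$$
when $V(\lambda)>M(a)$ and $k$ is large. Fix $a$ so that $CW(a-1)\le c/2$. The stopping argument of Theorem 1, applied to $\Phi_k$, gives (b). Global stability follows from Lemma 2.

*Step 4: convergence to a point in the Bernoulli case.* We adapt the Łojasiewicz argument for stochastic gradient methods (cf. Tadić, 2015), after a change of variables that includes the boundary. We now know that $\inf_km(\lambda^{(k)})>0$ a.s. Constants may depend on the trajectory.

Let $\mu$ be the success probability of the coordinate, so that $v=\mu(1-\mu)$. Let $\xi_k=\partial\log p(y_k|\lambda)/\partial\mu$. Then $|\xi_k|\le C/m(\lambda)$, $E_k\xi_k=-\partial V/\partial\mu$, and

$$\theta'-\theta=\frac{v}{k\omega_gv+\kappa(z)}\,\xi_k=O(1/k).\tag{13}$$

Put $\zeta=2\sqrt{\omega_g}\arcsin\sqrt\mu$, so that $d\zeta/d\theta=\sqrt{\omega_gv}$. Since $\sqrt v\,\kappa/(k\omega_gv+\kappa)\le Ck^{-1/2}$, we get
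$$\zeta'-\zeta=k^{-1}\sqrt{v/\omega_g}\;\xi_k+O(k^{-3/2}),\qquad E_k\big[\sqrt{v/\omega_g}\;\xi_k\big]=-\partial V/\partial\zeta.$$
Thus the vector of all the $\zeta$'s satisfies $\zeta_k=\zeta_{k-1}-k^{-1}\nabla_\zeta V(\zeta_{k-1})+e_k$, where $e_k$ is a martingale difference of order $1/k$ plus a term $O(k^{-3/2})$. The function $V$ is analytic in $\zeta$ on a neighbourhood of the closure of the trajectory.

The series $\sum k^{1/3}e_k$ converges a.s., so $\sum_{i>k}e_i=O(k^{-1/3})$ by Abel summation. Therefore $\tilde\zeta_k=\zeta_k+\sum_{i>k}e_i$ satisfies
$$\tilde\zeta_k=\tilde\zeta_{k-1}-k^{-1}\big[\nabla_\zeta V(\tilde\zeta_{k-1})+O(k^{-1/3})\big].$$
Let $V_\infty$ be the limit of $V$ along the trajectory, and put
$$\beta_k=|\nabla_\zeta V(\tilde\zeta_{k-1})|+k^{-1/3},\qquad U_k=V(\tilde\zeta_k)-V_\infty+Kk^{-2/3}.$$
For a large constant $K$ and all large $k$, Taylor's formula gives $U_{k-1}-U_k\ge c\beta_k^2/k$. In particular, $U_k$ eventually decreases to $0$.

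The inequality of Łojasiewicz (1965) states that an analytic function $f$ satisfies $|f-f(\zeta^*)|^\alpha\le C|\nabla f|$ near any point $\zeta^*$, for some $\alpha\in[1/2,1)$. Cover the compact limit set of $(\zeta_k)$ by finitely many such neighbourhoods. This gives one $\alpha\in[1/2,1)$ with $U_{k-1}^\alpha\le C\beta_k$ for large $k$. Hence
$$U_{k-1}^{1-\alpha}-U_k^{1-\alpha}\ge(1-\alpha)U_{k-1}^{-\alpha}(U_{k-1}-U_k)\ge c\beta_k/k\ge c|\tilde\zeta_k-\tilde\zeta_{k-1}|.$$
So $\tilde\zeta_k$ converges, and with it the success probabilities.

Suppose finally that $\partial V/\partial\mu<0$ at the limit. By (13), the corresponding $\theta^{(k)}$ is the sum of a convergent martingale and an eventually increasing sequence. Its limit cannot be finite, because $\partial V/\partial\theta=v\,\partial V/\partial\mu\to0$. Thus $\mu\to1$. In the same way, $\partial V/\partial\mu>0$ at the limit forces $\mu\to0$. These are the Karush–Kuhn–Tucker conditions. □

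## 4. Divergence results

When the prior has too little curvature, a distant component overshoots the origin and lands farther away. In a mixture this alone does not make $V$ diverge, since one component that stays bounded keeps $V$ bounded. A component with a suitable fractional responsibility could land near the origin, and one that is never responsible does not move at all. The proofs below deal with both possibilities.

**Theorem 3** (*Divergence for flat and conjugate priors*). *Let $\nu$ have a Lebesgue density bounded above and away from zero on a convex body $S$, and let the weights be known. Let $I_p$ be block diagonal with blocks $H(\theta_g)\succeq0$, where*
$$\theta^TH(\theta)\theta=o(|\theta|)\qquad\text{as }|\theta|\to\infty.$$
*This includes the flat prior and the conjugate priors, for which $H$ is a multiple of $\nabla^2\varphi$. Then, with probability tending to one as $\min_g|\theta_g^{(0)}|\to\infty$, the sequence $\min_g|\theta_g^{(k)}|$ grows at least exponentially and $V(\lambda^{(k)})\to\infty$.*

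**Proof.** Contracting $S$ towards a maximizer of $\theta\cdot y$ shows that $\nu(D_\theta\le t)\le Ct^n\nu(D_\theta\le1)$ for $t\ge1$. With (1), this gives

$$\theta^T\nabla^2\varphi(\theta)\theta\le E_\theta D_\theta^2\le C,\qquad p(y|\theta)\le C(1+|\theta|)^ne^{-|\theta|\,\mathrm{dist}(y,\partial S)}.\tag{14}$$

The first bound shows that conjugate priors satisfy the hypothesis.

Consider a step with $k\le\sqrt L$, where $L=\min_g|\theta_g|$. All limits below are taken as $L\to\infty$, uniformly over such steps. Write
$$Q_g=k\omega_g\nabla^2\varphi(\theta_g)+H(\theta_g),\qquad\eta_g=\nabla\varphi(\theta_g),\qquad R_g=|\theta_g'|/|\theta_g|.$$
By (14), $M_g:=\|Q_g^{-1}\|/|\theta_g|\ge|\theta_g|/(\theta_g^TQ_g\theta_g)\to\infty$. By (3),

$$|\theta_g'-\theta_g|/|\theta_g|=M_g\,r_g(y_k)\,Z_g,\qquad Z_g=|Q_g^{-1}(y_k-\eta_g)|/\|Q_g^{-1}\|.\tag{15}$$

Here $Z_g\le C$, and $Z_g\ge|e\cdot(y_k-\eta_g)|$ for a leading unit eigenvector $e$ of $Q_g^{-1}$. Since $P$ has a bounded Lebesgue density, $P(Z_g\le t)\le Ct$. We prove three estimates.

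(i) *$P(R_g\le t)\le C\sqrt t$ for $t\le1/2$.* Put $b=Q_g^{-1}\theta_g/|\theta_g|^2$. Projecting $\theta_g'$ on $\theta_g$ shows that $R_g\le t$ implies $|1-r_g(y_k)\,b\cdot(\eta_g-y_k)|\le t$. Hence $|f(y_k)|\le2t$, where
$$f(y)=\log r_g(y)+\log\big(b\cdot(\eta_g-y)\big).$$
The function $\log r_g$ is concave. So on each line parallel to $b$, within the domain of $f$ in $S$, we have $f''\le-(\operatorname{diam}S)^{-2}$. On such a line, the set $\{|f|\le2t\}$ has length at most $C\sqrt t$. Fubini's theorem gives (i).

(ii) *$P(R_g<1-t)\to0$ for each $t>0$.* On this event, the ratio in (15) lies in $[t,2]$. In view of the bounds on $Z_g$, it suffices to show that $P(|\log(M_gr_g)|\le K)\to0$ for each $K$.

We have $1/r_g=\sum_ie^{\ell_i}$, where $\ell_i(y)=\log[\omega_ip(y|\theta_i)/(\omega_gp(y|\theta_g))]$ is affine. So $|\log(M_gr_g)|\le K$ implies that $|\ell_i(y_k)-\log M_g|\le K+\log G$ for some $i$. Since $p(y|\theta_i)\le p(y|\theta_g)$ at some point of $S$, we have $\min_S\ell_i\le C$. If the slab just described meets $S$, then $|\nabla\ell_i|\ge c\log M_g$, and the slab has width $O(1/\log M_g)$. This proves (ii).

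(iii) *For large $L$, with probability at least $1/2$, some $g$ has $|\theta_g|\le C_1L$ and $R_g\ge16$.* Choose $\delta>0$ so that, with probability at least $1/2$, $\mathrm{dist}(y_k,\partial S)\ge\delta$ and $Z_i\ge\delta$ for all $i$. On this event, let $g$ maximize $r_g(y_k)$. Applying (1) to the component of norm $L$ gives $p(y_k|\theta_g)\ge ce^{-CL}$. Then (14) gives $|\theta_g|\le C_1L$, and (15) gives $R_g\ge M_g\delta/G-1\to\infty$.

By (i), the variables $R_g^{-1/4}$ are uniformly integrable, and so $E_k(R_g^{-1/4}-1)_+\to0$ by (ii). Put $\Xi=\sum_g|\theta_g|^{-1/4}\le GL^{-1/4}$. By (iii), there are $\varrho<1$ and $L_0\ge1$ such that
$$E_k\Xi'\le(1+o(1))\,\Xi-\tfrac14(C_1L)^{-1/4}\le\varrho\,\Xi\qquad\text{if }L\ge L_0k^2.$$

Let $L_k,\Xi_k$ be the values at $\lambda^{(k)}$, and let $\sigma$ be the first $k$ with $L_k<L_0(k+1)^2$. Then $\varrho^{-k}\Xi_k$, stopped at $\sigma$, is a nonnegative supermartingale. Choose $\varepsilon>0$ with $(\varepsilon\varrho^k)^{-4}\ge L_0(k+1)^2$ for all $k$. With probability at least $1-\Xi_0/\varepsilon$, the supermartingale never exceeds $\varepsilon$. In that case $L_k\ge\Xi_k^{-4}\ge(\varepsilon\varrho^k)^{-4}$ for all $k\le\sigma$, which forces $\sigma=\infty$. Finally, (14) and Lemma 1 give $V(\lambda^{(k)})\to\infty$. □

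**Remark.** In the continuous product case, give the coordinates independent priors proportional to $\exp(-(1+\theta^2)^{\beta/2})$, with $1\le\beta\le2$. By Theorems 2 and 3, the recursion with known weights is globally stable if and only if $\beta>1$.

**Theorem 4** (*The constant $1/2$ is sharp*). *Consider the Bernoulli case with known weights and $n\ge G+\log_2G$. Let $I_p$ be diagonal with entries $\kappa(|\theta_{gj}|)>0$, where $1/\kappa(z)=z/\gamma+O(1)$ as $z\to\infty$ and $0<\gamma<1/2$. Then, for Lebesgue-almost every $\lambda^*$, the recursion started at $T\lambda^*$ satisfies $V(\lambda^{(k)})\to\infty$ with probability tending to one as $T\to\infty$.*

**Proof.** Put $\rho=1/\gamma-1>1$ and $\pi=\min_yP(\{y\})>0$. The signs of $\theta_g$ select a vertex of $\{0,1\}^n$, which we say component $g$ *occupies*. Its *cost* $D_{\theta_g}(y)$ is the sum of its sizes over the coordinates in which $y$ differs from that vertex. Since $G<2^n$, some vertex is always unoccupied.

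*Step 1: an ideal chain.* Start from $\lambda^*$ and use the same observations as the recursion. If $y_k$ is occupied, nothing happens. Otherwise the component of least cost, the *winner*, moves to $y_k$, and its sizes in the coordinates that change are multiplied by $\rho$. Thus the sizes have the form $\bar z_i=|\lambda_i^*|\rho^{l_i}$ with integers $l_i\ge0$, where $i$ runs over the $Gn$ coordinates.

The set $\mathcal E=\{0\}\cup\{\pm\rho^{-l}:l\ge0\}$ is countable and compact. By countability, for almost every $\lambda^*$ we have $\sum_i\epsilon_i|\lambda_i^*|\ne0$ for all $\epsilon\in\mathcal E^{Gn}$ with $\max|\epsilon_i|=1$. By compactness, these sums are then bounded away from zero. Dividing by the largest power of $\rho$ that occurs, we find $\delta>0$ such that

$$\Big|\sum_i\sigma_i\bar z_i\Big|\ge2\delta\sum_i|\sigma_i|\bar z_i\qquad\text{for all }l_i\ge0\text{ and }\sigma_i\in\{0,\pm1\}.\tag{16}$$

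In particular, the sizes are distinct and the winner is unique.

*Step 2: all ideal sizes grow exponentially.* We first show that there is $\pi_1>0$ with the following property. From any state, with largest size $X$, the smallest size is multiplied before any size exceeds $n\rho^2X$, with probability at least $\pi_1$.

Let the smallest size belong to coordinate $j$ of component $g$. Write $y^{[j]}$ for $y$ with its $j$th entry flipped. Call a state *critical* if, at some vertex, all components have cost at least $X$. At such a vertex, each component has a mismatched coordinate of size at least $X/n$. Fixing these at most $G$ entries leaves at least $2^{n-G}\ge G$ vertices at which all costs are at least $X/n$. Among them there is a vertex $y$ such that $y^{[j]}$ is occupied by no component other than $g$.

In each critical state, prescribe such a $y$ as the next observation, until $g$ wins a prescribed observation. Prescribe nothing in the other states. Suppose that the prescriptions are followed.

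In a noncritical state, only sizes below $X$ can be multiplied. So, until $g$ wins a prescribed observation, its sizes are at most $\rho X$. Up to and including that step, every winning cost is therefore at most $n\rho X$, and all sizes stay at most $n\rho^2X$.

Each prescribed observation multiplies a size in $[X/n^2,n\rho X]$. This can happen at most $K$ times, for some $K=K(G,n,\rho)$. The sizes are a.s. unbounded, since each step is a move with probability at least $\pi$. Hence $g$ must a.s. win one of the first $K$ prescribed observations, say $y$.

If the smallest size has not yet been multiplied, prescribe $y^{[j]}$ next. This vertex is unoccupied, and the cost of $g$ there is the smallest of all sizes. So $g$ wins, and that size is multiplied. All prescriptions are followed with probability at least $\pi_1=\pi^{K+1}$, which proves the property.

Now divide time into epochs, each ending when the largest size first exceeds $n\rho^2$ times its value at the start of the epoch. The largest size grows by a factor of at most $n\rho^3$ per epoch. It also grows exponentially in $k$ a.s., because a positive fraction of the steps are moves. So the number of epochs grows linearly in $k$.

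By the strong law for martingale differences, a positive fraction of the epochs multiply the size that was smallest at their start. Any $Gn$ such epochs raise the minimum by a factor of at least $\rho$. Consequently the smallest ideal size $\bar L_k$ grows exponentially a.s., and

$$\Pr\big(\bar L_k\ge b(k+1)^2\text{ for all }k\big)\to1\qquad\text{as }b\downarrow0.\tag{17}$$

*Step 3: the recursion follows the ideal chain.* Suppose that, before step $k$, the recursion has the same signs as the ideal chain, and its sizes satisfy $|\log(z_i/(T\bar z_i))|\le\varepsilon_0$. For small $\varepsilon_0$, (16) holds for the $z_i$ with $\delta$ in place of $2\delta$, and each sum keeps its sign. So the costs are ordered as in the ideal chain.

Suppose also that $L=\min_iz_i$ is large and that $k\le L$. Since $p(y|\theta_g)\asymp e^{-D_{\theta_g}(y)}$, every component whose cost is not minimal has $r_g=O(e^{-\delta L})$. If there is a winner, it has $r_g=1-O(e^{-\delta L})$.

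In (10) we have $q,v=O(e^{-z})$. Hence $h=-(z/\gamma)(1+O(1/L))$ for the mismatched coordinates of a winner, and $h=O(z/L)$ for all other coordinates. Thus the signs still agree after the step, and each $\log(z_i/(T\bar z_i))$ changes by $O(1/L)$.

On the event in (17), these changes add up to at most $C/(Tb)$, which is below $\varepsilon_0$ for large $T$. By induction, the suppositions then hold at every step, and all sizes tend to infinity. Evaluating $p(\cdot|\lambda^{(k)})$ at an unoccupied vertex shows that $m(\lambda^{(k)})\to0$, and Lemma 1 completes the proof. □

**Corollary.** *Consider the Bernoulli case with known weights and $n\ge G+\log_2G$. Give the coordinates independent priors with density proportional to $e^{\gamma(1-\theta^2)/2}$ for $|\theta|\le1$ and to $|\theta|^{-\gamma|\theta|}$ for $|\theta|\ge1$, where $\gamma>0$. Then recursion (2) is globally stable if and only if $\gamma\ge1/2$.*

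**Proof.** Here $\kappa(z)=\gamma/\max(1,z)$. Apply Theorems 2 and 4. □

## 5. Conclusion

The prior term in the recursive MAP estimator is negligible on compact sets, yet for the families studied here it governs global stability. Under the assumptions of Section 2, any Gaussian prior removes the need for a stability hypothesis. This includes multinomial mixtures, for which Wang and Zhao (2006) gave no result and which need no projection in natural parameters. In the setting of Theorem 3, no conjugate prior has this effect, however concentrated it is. In the setting of the Corollary, the threshold $\gamma=1/2$ depends on neither the weights nor the law of the data.

Several cases remain open. Theorems 2–4 assume known weights. For discrete data we have proved divergence only for curvature of exact order $1/|\theta|$, and we do not know whether the condition $n\ge G+\log_2G$ can be weakened to $G<2^n$. Families with unbounded support, such as the Poisson family, are not covered.
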